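# A bang-bang dichotomy for optimal distributed controls of the three-dimensional Cahn-Hilliard-Brinkman system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional Cahn-Hilliard-Brinkman system with a regular potential, driven by a body force under convex pointwise constraints, when the cost depends only on the concentration. Every locally optimal force obeys a dichotomy at almost every time: either it lies on the boundary of the constraint set almost everywhere, or the gradients of the concentration and of the adjoint state are parallel in the whole domain. If the running cost tracks a two-valued target with a Lipschitz interface, the second case requires each component of the interface to lie in a level set of the concentration. For a nonconstant initial state and a generic running target, the second case occupies a null set of times, and under strictly convex constraints the optimal force is unique and bang-bang. For box constraints, the first case gives at least one saturated component almost everywhere, and all three almost everywhere on an open dense set. The proof combines a Goh condition with a uniqueness theorem of Calderón type for Brinkman flows whose sources lie in an arbitrary set of positive measure.

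**MR Subject Classification:** 49K20, 49K30, 35Q35, 35R30.

**Keywords:** bang-bang control, singular arcs, Goh condition, products of solutions, measurable sets.

## §1 Introduction

Fix $T>0$ and a bounded, connected, smooth domain $\Omega\subset\mathbb R^3$, and put $\Omega_T=\Omega\times(0,T)$. With the physical constants set to one, the forced Cahn-Hilliard-Brinkman system reads

$$\begin{cases}\varphi_t+u\cdot\nabla\varphi=\Delta\mu,\quad \mu=-\Delta\varphi+f(\varphi)&\text{in }\Omega_T,\\ -\Delta u+u+\nabla p=-\varphi\nabla\mu+v,\quad \operatorname{div}u=0&\text{in }\Omega_T,\\ u=0,\quad\partial_n\varphi=\partial_n\mu=0&\text{on }\partial\Omega\times(0,T),\\ \varphi(0)=\varphi_0&\text{in }\Omega.\end{cases}\tag{1}$$

Here $\varphi$ is the concentration difference of two fluids, $\mu$ the chemical potential, $u$ the velocity, $p$ the pressure and $v$ the control force.

The unforced system was analysed in [2]. Optimal forces and first-order conditions were obtained in [3], and for more general potentials by Xiao and Pu [1]. Related models are treated in [4, 5]. The paper [1] closes with the observation that, without a control cost, a component of the optimal force is at a bound wherever the corresponding component of the adjoint velocity $\vartheta$ is nonzero. This leaves open whether the force is bang-bang, because $\vartheta$ might vanish on part of the domain. The adjoint equation has the arbitrary target as a source, so unique continuation does not exclude this.

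In the bang-bang literature, smallness of the zero set of the switching function is often an assumption, as in [6]. For scalar parabolic equations, Mazari [7] and Mazari-Fouquer and Nadin [8] obtained bang-bang results from oscillating second variations, under monotonicity or convexity hypotheses. Second-order conditions on singular arcs go back to Goh [9] and Jacobson [10]; see [11] for bilinear evolution equations.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, scalar or vector valued. We denote balls by $D(x,r)$ and set $H^2_N=\{\psi\in H^2(\Omega):\partial_n\psi=0\}$. The problem is the following.

**(CP)** Minimize

$$J(v)=\frac{\lambda_0}2\int_0^T\|\varphi(t)-g(t)\|^2dt+\frac{\lambda_1}2\|\varphi(T)-g_T\|^2\tag{2}$$

subject to (1) and

$$v\in U_{ad}=\{v\in L^2(\Omega_T)^3:\ v(x,t)\in K(x,t)\text{ a.e.}\}.\tag{3}$$

This is the cost of [1] without its velocity and control terms. The force need not be solenoidal. We assume throughout:

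**(H₁)** $\lambda_0,\lambda_1\ge0$, $g\in L^2(\Omega_T)$, $g_T\in L^2(\Omega)$ and $\varphi_0\in H^2_N$.

**(H₂)** The sets $K(x,t)\subset\mathbb R^3$ are nonempty, compact, convex, uniformly bounded and measurable in $(x,t)$.

**(H₃)** $f\in C^4(\mathbb R)$, $|f''(s)|\le c(1+|s|)$, and a primitive of $f$ is bounded below.

Thus $f(s)=s^3-s$ is allowed. So are the boxes of [1], amplitude bounds $|v|\le a(x,t)$, and forces confined to a subregion. A *local minimizer* minimizes $J$ in an $L^\infty$-neighbourhood of itself in $U_{ad}$.

Our main result, Theorem 5.1, says that a failure of saturation has a global consequence. Let $\rho$ be the adjoint concentration. At almost every time, if a local minimizer is interior to $K$ on some set of positive measure, however small, then

$$\nabla\varphi\times\nabla\rho\equiv0\quad\text{in all of }\Omega.$$

In a simply connected domain this means that $\vartheta(\cdot,t)$ vanishes identically. No smallness, monotonicity, analyticity or structural condition is assumed. For $\lambda_0>0$, Theorems 5.2 and 5.3 turn the dichotomy into statements that do not involve the adjoint state. For boxes, we prove simultaneous saturation of all three components only on an open dense set.

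The main tool is Theorem 4.5, on cross products of Brinkman flows. Its closest predecessor is the density theorem for products of harmonic functions with local data, due to Dos Santos Ferreira, Kenig, Sjöstrand and Uhlmann [12]; see [13, 14] for recent developments. To our knowledge, those results require data on an open set. Our sources lie in the set where the control is unsaturated, which is merely measurable.

Section 2 establishes the regularity we need. Section 3 derives second-order conditions at a fixed time. Section 4 studies products of Brinkman flows, and Section 5 proves the dichotomy and its consequences.

## §2 The regularity of the state and the adjoint state

Let $Bh$ be the solution $\zeta\in H^1_0(\Omega)^3$ of $\zeta-\Delta\zeta+\nabla\pi=h$, $\operatorname{div}\zeta=0$. The operator $B$ is symmetric, annihilates gradients, and maps $H^k$ into $H^{k+2}$ for $k\ge-1$. We have $u=B(v-\Delta\varphi\nabla\varphi)$, so (1) becomes

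$$\varphi_t+\Delta^2\varphi=\mathcal N(\varphi)-Bv\cdot\nabla\varphi,\qquad \mathcal N(\varphi)=\Delta f(\varphi)+B(\Delta\varphi\nabla\varphi)\cdot\nabla\varphi,\tag{4}$$

with $\partial_n\varphi=\partial_n\Delta\varphi=0$. The map $\mathcal N:H^2_N\to L^2$ is of class $C^2$.

Apply [1, Theorems 2.1 and 3.6] to the Leray projection of $v$. They give a unique solution $\varphi=S(v)$, bounded in $L^\infty(0,T;H^2)\cap L^2(0,T;H^4)$ in terms of $\|v\|_{L^2(\Omega_T)}$. By (4), it is bounded in

$$X=H^1(0,T;L^2)\cap L^2(0,T;H^4)\subset C([0,T];H^2).$$

As in [1, Theorem 3.1], the Aubin-Lions lemma shows that $J$ is weakly sequentially continuous and that (CP) has a solution.

Fix $\bar v\in U_{ad}$ with state $(\varphi,u)$. Then $u\in L^\infty(0,T;H^1)$, and

$$L(t)\omega=\mathcal N'(\varphi)\omega-B\bar v\cdot\nabla\omega$$

is bounded from $H^2_N$ to $L^2$ uniformly in $t$. Hence $\omega_t+\Delta^2\omega=L\omega+F$, with the above boundary conditions, is uniquely solvable in $X$ for $F\in L^2(\Omega_T)$ and initial data in $H^2_N$. Testing with $\omega$ gives

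$$\|\omega\|_{L^\infty(s,T;L^2)}+\|\omega\|_{L^2(s,T;H^2)}\le C\big(\|\omega(s)\|+\|F\|_{L^1(s,T;L^2)}\big).\tag{5}$$

The evolution operators $\mathcal U(t,s)$ therefore extend to $L^2$. They are jointly strongly continuous, since $\|\mathcal U(t,s)y-y\|\le C|t-s|^{1/2}\|y\|_{H^2}$ for $y\in H^2_N$. For $t>s$ they map $L^2$ boundedly into $H^2$, so they are compact.

The adjoint state $\rho\in C([0,T];L^2)\cap L^2(0,T;H^2_N)$ is the variational solution of

$$-\langle\rho_t,\psi\rangle+(\Delta\rho,\Delta\psi)=(\rho,L\psi)+\lambda_0(\varphi-g,\psi)\quad(\psi\in H^2_N),\qquad\rho(T)=\lambda_1(\varphi(T)-g_T).\tag{6}$$

The adjoint velocity is $\vartheta=B(\varphi\nabla\rho)=-B(\rho\nabla\varphi)$.

**Theorem 2.1.** *We have $\rho\in C([0,T);H^1)\cap L^2_{loc}([0,T);H^3)$. Both $\rho$ and $\nabla\varphi$ have their time derivative and their space derivatives up to order four in $L^2_{loc}(\Omega_T)$. Moreover,*

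$$\rho_t=\Delta^2\rho-\ell-\lambda_0(\varphi-g),\qquad \ell(t)\in H^1_{loc}(\Omega)\text{ for a.e. }t.\tag{7}$$

*In particular, for a.e. $t$ the field $W(t)=\nabla\varphi(t)\times\nabla\rho(t)$ is divergence free and belongs to $C(\overline\Omega)\cap H^3_{loc}(\Omega)$.*

*Proof.* Since $\varphi\nabla\rho\in L^2(0,T;H^1)$, we have $\vartheta\in L^2(0,T;H^3)$. Integration by parts gives

$$(\rho,L\psi)=\big(f'(\varphi)\Delta\rho+u\cdot\nabla\rho,\psi\big)+\big((\nabla\vartheta+\nabla\vartheta^{T})\nabla\varphi,\nabla\psi\big).$$

Thus $(T-t)\rho$ solves a backward equation for $\Delta^2$ with zero final value and right-hand side in $L^2(0,T;(H^1)^*)$. Expansion in Neumann eigenfunctions gives the first assertion.

For compactly supported $\psi$, the last display equals $(\ell,\psi)$, where

$$\ell=f'(\varphi)\Delta\rho+u\cdot\nabla\rho-\Delta\vartheta\cdot\nabla\varphi-2\nabla\vartheta:\nabla^2\varphi\in L^2(\Omega_T).$$

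Also $\Delta f(\varphi)-u\cdot\nabla\varphi\in L^2(0,T;H^1)$, because $\varphi$ is bounded and lies in $L^2(0,T;H^4)$. For $\chi\in C_c^\infty(\Omega_T)$, the functions $(-\partial_t+\Delta^2)(\chi\rho)$ and $(\partial_t+\Delta^2)(\chi\nabla\varphi)$ therefore lie in $L^2(\mathbb R^4)$. The Fourier transform gives the interior regularity. The formula for $\ell$ then gives (7). □

**Theorem 2.2.** *The functional $J$ is $C^2$ near $\bar v$ in $L^2(\Omega_T)^3$. If $\omega_t+\Delta^2\omega=L\omega-Bh\cdot\nabla\varphi$ and $\omega(0)=0$, then*

$$J'(\bar v)h=\int_0^T(\vartheta,h)\,dt,\qquad J''(\bar v)[h,h]=Q(\omega)+2\int_0^T(\omega,Bh\cdot\nabla\rho)\,dt,\tag{8}$$

*where*

$$Q(\omega)=\lambda_0\int_0^T\|\omega\|^2dt+\lambda_1\|\omega(T)\|^2+\int_0^T(\mathcal N''(\varphi)[\omega,\omega],\rho)\,dt.$$

*Suppose that $\omega_n$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^2_N)$, that $\omega_n\to\omega$ in $L^2(\Omega_T)$, and that $\omega_n(T)\to\omega(T)$ in $L^2$. Then $Q(\omega_n)\to Q(\omega)$.*

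*Proof.* By the implicit function theorem, $S$ is $C^2$ near $\bar v$ and $S'(\bar v)h=\omega$. The second derivative solves the linearized equation with source $\mathcal N''(\varphi)[\omega,\omega]-2Bh\cdot\nabla\omega$. Testing both equations with $\rho$ gives (8).

The symmetry of $B$ and its boundedness from $L^{6/5}$ to $L^6$ give

$$|(B(\Delta\psi_1\nabla\psi_2)\cdot\nabla\psi_3,\rho)|\le C\|\Delta\psi_1\|\,\|\nabla\psi_2\|_{L^3}\|\nabla\psi_3\|_{L^3}\|\rho\|.$$

Consequently,

$$|(\mathcal N''(\varphi)[\omega,\omega'],\rho)|\le C\big(\|\omega\|_{L^4}\|\omega'\|_{L^4}\|\Delta\rho\|+\|\omega\|_{H^2}\|\nabla\omega'\|_{L^3}+\|\omega'\|_{H^2}\|\nabla\omega\|_{L^3}\big).$$

We have $\|\psi\|_{L^4}\le C\|\psi\|^{5/8}\|\psi\|_{H^2}^{3/8}$ and $\|\nabla\psi\|_{L^3}\le C\|\psi\|^{1/4}\|\psi\|_{H^2}^{3/4}$. So $\omega_n\to\omega$ in $L^4(\Omega_T)\cap L^2(0,T;W^{1,3})$, and the last assertion follows. □

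We also record some properties of $B$. A *Brinkman field* in an open set is a field with $\operatorname{div}\zeta=0$ and $\operatorname{curl}(\zeta-\Delta\zeta)=0$. It satisfies $\Delta(\Delta-1)\zeta=0$, so it is real analytic and obeys interior Cauchy estimates. The fundamental matrix is

$$\Gamma(z)a=\frac1{4\pi}\Big(\frac{e^{-r}}r\,a+\nabla(a\cdot\nabla)\frac{1-e^{-r}}r\Big),\qquad r=|z|.\tag{9}$$

Its Fourier transform is $\Pi_\xi/(1+|\xi|^2)$, where $\Pi_\xi$ projects onto $\xi^\perp$. Near the origin, $\partial^\beta\Gamma=O(r^{-1-|\beta|})$.

The kernel of $B$ is $G(z,x)=\Gamma(z-x)+H(z,x)$, where $H(\cdot,x)$ solves the homogeneous system with boundary values $-\Gamma(\cdot-x)$. These values depend analytically on $x\in\Omega$. Hence, locally uniformly in $x$,

$$\|\partial_x^\beta H(\cdot,x)\|_{L^\infty(\Omega)}\le C^{|\beta|+1}|\beta|!.\tag{10}$$

The map $x\mapsto G_x:=G(\cdot,x)$ is continuous into $L^2(\Omega)$. So if $x\in\Omega$ is a density point of $E$, then $G_xa$ is an $L^2$-limit of fields $B(ka)$ with $k\in L^\infty(E)$. Functions on subsets of $\Omega$ are always extended by zero.

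## §3 Second-order necessary conditions

Let $\bar v$ be a local minimizer, and let $e_1,e_2,e_3$ be the standard basis. The set where the $i$-th component is free is

$$E^i=\{(x,t):\ \bar v(x,t)\pm se_i\in K(x,t)\text{ for some }s>0\}.$$

We write $E^i_t$ for its time slices, and put

$$Z_t=\Big\{B\Big(\sum_{i=1}^3k_ie_i\Big):\ k_i\in L^\infty(E^i_t)\Big\}.$$

**Theorem 3.1.** *For a.e. $t\in(0,T)$,*

$$\int_\Omega W(t)\cdot(\zeta\times\zeta')\,dx=0\qquad\text{for all }\zeta,\zeta'\in Z_t,\tag{11}$$

*and $\nabla\varphi\cdot\nabla\rho=-|\nabla\varphi||\nabla\rho|$ a.e. on each $E^i_t$. In particular, $W(t)=0$ a.e. on these sets.*

*Proof.* Let $h=\sum h_ie_i$, where $h_i$ is bounded and vanishes unless $\bar v\pm e_i/n\in K$. By convexity, $\bar v\pm\varepsilon h\in U_{ad}$ for small $\varepsilon$, so $J''(\bar v)[h,h]\ge0$. By density, this inequality holds whenever $h_i\in L^2(E^i)$.

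*Step 1. Short pulses.* Let $t_0$ be a Lebesgue point of the three maps $t\mapsto1_{E^i_t}\in L^2(\Omega)$, with $\varphi(t_0),\rho(t_0)\in H^3\subset C^1(\overline\Omega)$. Define

$$b(\zeta,\zeta')=\big(\zeta\cdot\nabla\varphi(t_0),\,\zeta'\cdot\nabla\rho(t_0)\big),\qquad q(\zeta)=Q\big(1_{t>t_0}\,\mathcal U(t,t_0)(\zeta\cdot\nabla\varphi(t_0))\big).$$

Let $\Xi:[0,1]\to Z_{t_0}$ be a polygonal path with $\Xi(0)=0$. Write $\Xi'(s)=B(\sum k_i(s)e_i)$ with piecewise constant $k_i(s)\in L^\infty(E^i_{t_0})$. Put

$$h^\tau(t_0+\tau s)=\tau^{-1}\sum_i1_{E^i_{t_0+\tau s}}k_i(s)e_i\qquad(0<s<1),$$

and $h^\tau=0$ at other times. Then $\tau Bh^\tau(t_0+\tau s)\to\Xi'(s)$ in $L^1(0,1;L^\infty)$ as $\tau\to0$.

The corresponding linearized states $\omega^\tau$ are bounded as in (5). By Duhamel's formula, $\omega^\tau(t_0+\tau s)\to-\Xi(s)\cdot\nabla\varphi(t_0)$ in $L^2$, uniformly in $s\in[0,1]$. Also $\omega^\tau(t)\to-\mathcal U(t,t_0)(\Xi(1)\cdot\nabla\varphi(t_0))$ for $t>t_0$. Theorems 2.1 and 2.2 allow us to pass to the limit in $J''(\bar v)[h^\tau,h^\tau]\ge0$, which gives

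$$2\int_0^1b(\Xi,\Xi')\,ds\le q(\Xi(1)).\tag{12}$$

For the closed path through $0,\zeta,\zeta+\zeta',\zeta',0$, this reads $b(\zeta,\zeta')\le b(\zeta',\zeta)$. Exchanging $\zeta$ and $\zeta'$ gives equality, which is (11) by Lagrange's identity.

For a straight path, (12) reads $b(\zeta,\zeta)\le q(\zeta)$. By the compactness of $\mathcal U(t,t_0)$ and Theorem 2.2,

$$\zeta_n\in Z_{t_0},\quad\zeta_n\rightharpoonup0\text{ in }L^2\quad\Longrightarrow\quad\limsup b(\zeta_n,\zeta_n)\le0.\tag{13}$$

*Step 2. Concentration at a point.* Let $x_0\in\Omega$ be a density point of $E=E^i_{t_0}$. Write $e=e_i$, $a=\nabla\varphi(x_0,t_0)$ and $a'=\nabla\rho(x_0,t_0)$. Take $k,k_*\in C_c^\infty(\mathbb R^3)$ with integrals $0$ and $1$. Choose $c_r\to0$ so that

$$k_r(y)=1_E(x_0+ry)\,(k-c_rk_*)(y)$$

has integral zero, and put $\zeta_r=B\big(r^{-7/2}k_r((\cdot-x_0)/r)\,e\big)$.

By (10), the contribution of $H$ to $\zeta_r$ is $O(r^{1/2})$. The contribution of $\Gamma$ is $r^{-3/2}V_r((\cdot-x_0)/r)$, where

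$$\widehat V_r=\frac{\hat k_r\,\Pi_\xi e}{r^2+|\xi|^2}\longrightarrow\frac{\hat k\,\Pi_\xi e}{|\xi|^2}\quad\text{in }L^2(\mathbb R^3).$$

The convergence holds because $k_r\to k$ in $L^2$ and $|\hat k_r(\xi)|\le C|\xi|$. Thus $\zeta_r\rightharpoonup0$, and (13) gives

$$\int(a\cdot\Pi_\xi e)(a'\cdot\Pi_\xi e)\,|\hat k|^2|\xi|^{-4}d\xi\le0.$$

Take $k=\Delta(\chi(y)\cos(m\xi_0\cdot y))$ with a fixed bump function $\chi$, and let $m\to\infty$. We find $(a\cdot\Pi_{\xi_0}e)(a'\cdot\Pi_{\xi_0}e)\le0$ for all $\xi_0\ne0$.

For each unit vector $n$, the vector $(n\cdot e)n$ has the form $\Pi_{\xi_0}e$. By continuity, $(a\cdot n)(a'\cdot n)\le0$ for all $n\in\mathbb R^3$. The choice $n=|a'|a+|a|a'$ gives $a\cdot a'=-|a||a'|$. □

## §4 Products of Brinkman flows

In this section $W\in L^\infty(\Omega)\cap H^3_{loc}(\Omega)$ is any real divergence-free field, so that $W\in C^1(\Omega)$. The set $E\subset\Omega$ is measurable with $|E|>0$. We study the bilinear form

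$$I(\zeta,\zeta')=\int_\Omega W\cdot(\zeta\times\zeta')\,dz.$$

We use the following estimate of Vessella [15], in the form given in [16, Theorem 4].

**Lemma 4.1.** *Let $\theta$ be analytic in $D(x,2s)$, with $|\partial^\beta\theta|\le M|\beta|!(\varrho s)^{-|\beta|}$ for all $\beta$ and some $0<\varrho\le1$. Let $F\subset D(x,s)$ satisfy $|F|\ge m|D(x,s)|$, where $m>0$. Then*

$$\sup_{D(x,s)}|\theta|\le CM^{1-\alpha}\Big(\frac1{|F|}\int_F|\theta|\Big)^\alpha,$$

*where $C$ and $\alpha\in(0,1)$ depend only on $\varrho$ and $m$.*

The first part of the next lemma uses a Gaussian transform, as in [12]. The second is a classical fact about spherical means.

**Lemma 4.2.** *Let $V\in L^1(\mathbb R^3)$, let $R_1>0$, and let $\mathcal C$ be measurable. Suppose that $\int_{D(c,R)}V=0$ for all $c\in\mathcal C$ and $R<R_1$. Then $V=0$ near every density point of $\mathcal C$. If $\mathcal C$ is open, then $V=0$ in $D(c,R_1)$ for every $c\in\mathcal C$.*

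*Proof.* The function $V_\tau(c)=\int V(z)e^{-\tau(z-c)\cdot(z-c)}dz$ is entire. It is bounded by $\|V\|_{L^1}e^{\tau|\operatorname{Im}c|^2}$ everywhere, and by $\|V\|_{L^1}e^{-\tau R_1^2}$ on $\mathcal C$. On a ball of radius $s$ of which $\mathcal C$ fills at least half, Cauchy's estimates and Lemma 4.1 give

$$|V_\tau|\le C\exp(3\tau s^2-\alpha\tau R_1^2),$$

with $\alpha$ independent of $s$. For small $s$ this decays exponentially as $\tau\to\infty$. Since $(\tau/\pi)^{3/2}V_\tau\to V$ in $L^1$, the first assertion follows.

Let $\mathcal C$ be open. Consider the polynomials $P$ such that $\int VP\,\phi(|z-c|^2)dz=0$ for all $c\in\mathcal C$ and all smooth $\phi$ supported in $(-\infty,R_1^2)$. The constant $1$ has this property. Replacing $\phi$ by a primitive and differentiating in $c_j$ shows that the property passes from $P$ to $z_jP$. So all polynomials have it, which proves the second assertion. □

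We first show that an open zero set of $W$ spreads, even when the forces have one fixed direction. The reduction to a Riesz potential is inspired by the classical proof of completeness for products of harmonic functions; see [17].

**Theorem 4.3.** *Let $e$ be a unit vector, and suppose that $I(B(ke),B(k'e))=0$ for all $k,k'\in L^\infty(E)$. If $|E\setminus\operatorname{supp}W|>0$, then $W=0$ in $\Omega$.*

*Proof.* Let $O$ be a component of $\Omega\setminus\operatorname{supp}W$ with $|O\cap E|>0$. The function $I(G_xe,G_ye)$ vanishes at pairs of density points of $E$, and it is analytic in each variable in $O$. Hence it vanishes on $O\times O$.

Suppose that there is a point $z_*\in\Omega\cap\partial O$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $z_*$. Take $p\in O$ close to $z_*$, and put $2\delta=\operatorname{dist}(p,\operatorname{supp}W)\le|p-z_*|$. Below, $C$ is independent of $p$, whereas $C_\delta$ may depend on $\delta$.

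*Step 1. An estimate on the diagonal.* Write $z_e=z\cdot e$ and $A(z)=(3z_ez-r^2e)r^{-5}$. By (9), $4\pi(1-\Delta)\Gamma e=A$ away from the origin, and $A$ is harmonic. For $x,y\in D(p,\delta)$, set

$$\Psi(x,y)=\int\chi W\cdot\big(A(z-x)\times A(z-y)\big)dz.$$

Apply $(1-\Delta_x)(1-\Delta_y)$ to $I(G_xe,G_ye)=0$. This expresses $\Psi$ as a sum of integrals, each containing either $1-\chi$ or a factor coming from $H$. In each integral, the derivatives of order $k$ of one factor are bounded by $C^{k+1}k!$, and those of the other by $C_\delta(C/\delta)^kk!$.

For a fixed $b\in\mathbb R^3$, put $\psi_b(x)=(b\cdot\nabla_y)\Psi(x,y)|_{y=x}$. Since $\Psi$ is harmonic in each variable,

$$|\Delta^n\psi_b(x)|=\big|(2\nabla_x\cdot\nabla_y)^n(b\cdot\nabla_y)\Psi|_{y=x}\big|\le C_\delta(C/\delta)^n\,n!\,(n+1)!.\tag{14}$$

*Step 2. The kernel.* A direct calculation gives $A\times(b\cdot\nabla)A=r^{-10}P_b$, where $z_b=z\cdot b$ and

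$$P_b=9z_e^2\,z\times b-6z_ez_b\,z\times e+3r^2(e\cdot b)\,z\times e-3r^2z_e\,e\times b.$$

Its Laplacian is $\Delta P_b=18\big(z\times b+z_e\,e\times b+(e\cdot b)\,z\times e\big)$. Define

$$\Lambda_b(z)=P_b+\tfrac16r^2\Delta P_b=z\times\big[(3r^2+9z_e^2)\,b+6\big(r^2(e\cdot b)-z_ez_b\big)e\big].\tag{15}$$

Write $P_b=Y_3+r^2Y_1$ with homogeneous harmonic polynomials $Y_3$ and $Y_1$. Then $\Lambda_b=Y_3+\frac83r^2Y_1$. We have

$$Y_3(\partial)r^{-4}=-192\,Y_3r^{-10},\qquad Y_1(\partial)\Delta r^{-4}=-72\,Y_1r^{-8},$$

so $\Lambda_b(\partial)r^{-4}=-192\,r^{-10}P_b$. Integrating by parts,

$$\psi_b(x)=-\frac1{192}\int V_b(z)|z-x|^{-4}dz,\qquad V_b=\Lambda_b(\partial)\cdot(\chi W)\in L^2(\mathbb R^3).$$

*Step 3. Enlarging the zero set.* Since $\Delta^nr^{-4}=\frac12(2n+2)!\,r^{-2n-4}$, estimate (14) gives

$$\Big|\int V_b(z)|z-x|^{-2n-4}dz\Big|\le C_\delta(C/\delta)^n.$$

These integrals are the moments of the image of $V_b|z-x|^{-4}dz$ under $z\mapsto|z-x|^{-2}$. That image is a compactly supported measure, and the bound shows that its Fourier transform has exponential type at most $C/\delta$. By the Paley-Wiener theorem, it is supported in $[0,C/\delta]$. Thus $\int_{D(x,R)}V_b=0$ for $x\in D(p,\delta)$ and $R<R_1:=(\delta/C)^{1/2}$. By Lemma 4.2, $V_b=0$ in $D(p,R_1)$.

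For $p$ close enough to $z_*$, we have $R_1>2\delta$ and $\chi=1$ on $D(p,R_1)$. In this ball, $W$ solves

$$\Delta\operatorname{div}W=0,\qquad\Lambda_b(\partial)\cdot W=0\quad(b\in\mathbb R^3).$$

This third-order system has injective symbol. Indeed, let $\xi\neq0$ and $a\perp\xi$ be real, and take $b=a\times\xi$. Then (15) gives

$$a\cdot\Lambda_b(\xi)=(3|\xi|^2+9\xi_e^2)|b|^2+6|\xi|^2(e\cdot b)^2,$$

which is positive unless $a=0$. Hence $W$ is analytic in $D(p,R_1)$. It vanishes in $D(p,2\delta)$, so it vanishes in the larger ball. This contradicts the definition of $\delta$. Therefore $O=\Omega$. □

To produce an open zero set, we must prescribe jets of high order at exponential cost. Fix balls $D_k=D(x_*,kd)$ with $\overline{D_5}\subset\Omega$, and a compact set $E'\subset\Omega\setminus\overline{D_5}$ of positive measure. The first step below is the usual duality argument for quantitative Runge approximation; compare [18].

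**Lemma 4.4.** *There is a constant $C$ with the following property. For every $N\ge1$, every $x\in D_1$ and every Brinkman field $\zeta\in L^2(D_4)$, some $h\in L^2(E')^3$ satisfies*

$$\|h\|\le C^N\|\zeta\|_{L^2(D_4)},\qquad\zeta-Bh=O(|z-x|^N).$$

*Without the bound on $h$, the same holds for every Brinkman field defined near $x$.*

*Proof.* *Step 1. Approximation.* In $D_4$, write $\zeta=\operatorname{curl}a$ and $\zeta-\Delta\zeta=-\nabla\pi$ by the Poincaré formulas. Take $\chi\in C_c^\infty(D_4)$ equal to one on $D_3$. The force

$$F_\zeta=(1-\Delta)\operatorname{curl}(\chi a)+\nabla(\chi\pi)$$

is supported in $D_4\setminus D_3$. It satisfies $\|F_\zeta\|\le C\|\zeta\|_{L^2(D_4)}$, and $BF_\zeta=\zeta$ on $D_3$.

For $F\in L^2(D_2)^3$, the field $BF$ is a Brinkman field in the connected set $\Omega\setminus\overline{D_2}$. Lemma 4.1 along finitely many balls gives

$$\|BF\|_{L^2(D_4\setminus D_3)}\le C\|F\|^{1-\alpha}\|BF\|_{L^2(E')}^\alpha.$$

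By Young's inequality, there is $\kappa>0$ such that for all $0<\eta<1$,

$$|(F,\zeta)|=|(BF,F_\zeta)|\le\big(\eta\|F\|+C\eta^{-\kappa}\|BF\|_{L^2(E')}\big)\|\zeta\|_{L^2(D_4)}.$$

The Hahn-Banach theorem, applied on the graph of $F\mapsto BF|_{E'}$, yields $h\in L^2(E')^3$ with

$$\|\zeta-Bh\|_{L^2(D_2)}\le\eta\|\zeta\|_{L^2(D_4)},\qquad\|h\|\le C\eta^{-\kappa}\|\zeta\|_{L^2(D_4)}.\tag{16}$$

*Step 2. Truncation.* Rotations about $x$ act on vector fields in $L^2(D(x,d))$. Let $\mathcal T$ be the orthogonal projection onto the isotypic components of spin at most $N$. It is an integral of rotated fields against a bounded function on $SO(3)$. So it preserves Brinkman fields and the property of being $O(|z-x|^N)$. It fixes polynomial fields of degree less than $N$. Hence it preserves the jet of order $N-1$ at $x$.

For a Brinkman field $\zeta'$, the Cartesian components of $\mathcal T\zeta'$ contain only spherical harmonics of degree $n\le N+1$. Decompose

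$$\mathcal T\zeta'=(1-\Delta)\mathcal T\zeta'+\Delta\mathcal T\zeta'.$$

The first term is harmonic and the second solves $\Delta Y=Y$. Both are bounded in $L^2(D(x,d/2))$ by $C\|\zeta'\|_{L^2(D_2)}$. Their radial factors are $r^n$ and the modified spherical Bessel functions, which after normalization lie between $r^n$ and $e^rr^n$. By orthogonality, $\mathcal T\zeta'$ extends to a Brinkman field on $\mathbb R^3$ with

$$\|\mathcal T\zeta'\|_{L^2(D_4)}\le C_1^N\|\zeta'\|_{L^2(D_2)},\qquad C_1\geq1.$$

*Step 3. Iteration.* Take $\eta=\frac12C_1^{-N}$ and $\zeta^0=\zeta$. Given $\zeta^k$, choose $h^k$ by (16), and put $\zeta^{k+1}=\mathcal T(\zeta^k-Bh^k)$. Each step at least halves the norm in $L^2(D_4)$. The field $\zeta-B\sum_{j<k}h^j$ has the same jet of order $N-1$ at $x$ as $\zeta^k$. So $h=\sum h^j$ has the required properties.

For a field defined only near $x$, first apply $\mathcal T$ on a smaller ball. □

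**Theorem 4.5.** *If $I(Bh,Bh')=0$ for all $h,h'\in L^\infty(E)^3$, then $W=0$ in $\Omega$.*

We pair two fields, each having a pole at one density point of $E$ and a zero at another. Their product concentrates on the sphere that has these points as a diameter. Pairing growing and decaying solutions goes back to Calderón, and our pair is related by a Kelvin transform to the logarithmic weights of [19].

*Proof.* We may assume that $E$ is Borel and that all its points are density points. Choose $x_*\in E$, a small $d$, and $E'\subset E$ as before Lemma 4.4. Let $Z$ be the complex $L^2$-closure of $\{Bh:h\in L^\infty(E)^3\}$. The complex bilinear extension of $I$ vanishes on $Z\times Z$, and $G_ya\in Z$ for $y\in E$ and $a\in\mathbb C^3$.

*Step 1. Two singular fields.* Suppose that $x_0=c-R\nu$ and $x_1=c+R\nu$ belong to $E\cap D_1$, where $|\nu|=1$ and $R>0$. Use right-handed coordinates with origin $c$ and third axis $\nu$. Put

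$$w=z_1+iz_2,\qquad r_j=|z-x_j|,\qquad p_0=\frac{(2R\bar w)^N}{r_0^{2N+1}},\qquad p_1=\frac{(2Rw)^N}{r_1^{2N+1}}.$$

Define

$$U_1(z)=\frac{4\pi(2R)^N}{(2N-1)!!}\,(\partial_{y_1}+i\partial_{y_2})^N\,\Gamma(z-y)\nabla w\,\Big|_{y=x_1}.\tag{17}$$

Define $U_0$ by the complex conjugate formula at $y=x_0$.

Let $m_n(r)$ be the mean of $e^{-r^2/(4s)}$ for the probability density on $s>0$ proportional to $s^{n-1/2}e^{-s}$. Differentiating the identity $e^{-r}/r=\pi^{-1/2}\int_0^\infty e^{-sr^2-1/(4s)}s^{-1/2}ds$ gives

$$(-r^{-1}\partial_r)^n(e^{-r}/r)=(2n-1)!!\,r^{-2n-1}m_n(r).$$

Put $\sigma_N(r)=(2N+1)(1-m_{N+1}(r))/r^2$. From (9) we obtain

$$\begin{aligned}U_1&=m_N(r_1)\,p_1\nabla w-\nabla q_1,& q_1&=\sigma_N(r_1)\,w\,p_1,\\ U_0&=m_N(r_0)\,p_0\nabla\bar w-\nabla q_0,& q_0&=\sigma_N(r_0)\,\bar w\,p_0.\end{aligned}\tag{18}$$

The means of $s^{-1}$ and $s^{-2}$ are $(n-\frac12)^{-1}$ and $O(n^{-2})$. So $m_N-1$, $\sigma_N-\frac12$ and $\sigma_N'$ are $O(1/N)$ on bounded sets. Since $|w|\le\min(r_0,r_1)$,

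$$|U_j|\le CN(2R|w|)^Nr_j^{-2N-1}.\tag{19}$$

Here and below, $C$ is independent of $N$, $x_0$ and $x_1$.

Let $c_j$ be obtained by replacing $\Gamma(z-y)$ with $H(z,y)$ in the definition of $U_j$. By (10), $c_j$ is a Brinkman field in $\Omega$ bounded by $(CR)^N$. Lemma 4.4 gives complex forces $h_j$ on $E'$ such that $k_j=c_j-Bh_j$ is bounded by $(CR)^N$ and vanishes to order $N$ at $x_{1-j}$. By the Cauchy estimates,

$$|k_0|\le(CR)^Nr_1^N,\qquad|k_1|\le(CR)^Nr_0^N\qquad\text{in }\Omega.\tag{20}$$

Set $\zeta_j=U_j+k_j$. For fixed $N$, this field is $O(r_j^{-N-1})$ at $x_j$ and $O(r_{1-j}^N)$ at $x_{1-j}$. So $\zeta_0\times\zeta_1$ is integrable.

*Step 2. The identity $I(\zeta_0,\zeta_1)=0$.* We use two elementary facts.

First, let $F\in L^2(\Omega)$ be $O(|z-x|^N)$ near $x\in\Omega$. Then $y\mapsto\int F\cdot G_ya\,dz$ has a Taylor expansion of order $N$ at $x$. Its coefficients are obtained by differentiating under the integral, and the remainder is $O(s^{N+1})$, where $s=|y-x|$. Indeed, the region $|z-x|<2s$ contributes $O(s^{N+2})$ to the function and to each Taylor term. Outside that region, the remainder of the kernel is at most $C_Ns^{N+1}|z-x|^{-N-2}$.

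Second, if a function has such an expansion at $x\in E$ and vanishes on $E$ near $x$, then its Taylor polynomial is zero. Otherwise its lowest nonzero homogeneous term would dominate in an open cone, and $x$ would not be a density point.

Apply these facts to $y\mapsto I(G_ya,\zeta)$ at $x_0$. Since $Bh_0\in Z$, we obtain

$$I(\zeta_0,\zeta)=0\qquad\text{whenever }\zeta\in Z\text{ and }\zeta=O(r_0^N)\text{ near }x_0.\tag{21}$$

Let $\mathsf j$ denote the jet of order $N-1$ at $x_0$. The jets of local Brinkman fields form a finite-dimensional space. By Lemma 4.4, there is a linear map $\mathcal R$ from this space into $B(L^2(E')^3)$ with $\mathsf j\mathcal R=\mathrm{id}$. Put $\mathcal P=\mathrm{id}-\mathcal R\mathsf j$. By (21), the function

$$y\longmapsto I\big(\zeta_0,\mathcal P(G_y\nabla w)\big)$$

vanishes for $y\in E$ near $x_1$.

Split this integral with a cutoff $\chi_0$ that equals one near $x_0$ and zero near $x_1$. The part containing $\chi_0$ is smooth in $y$, because every $y$-derivative of $\mathcal P(G_y\nabla w)$ is $O(r_0^N)$ on the support of $\chi_0$, locally uniformly in $y$. In the other part, $(1-\chi_0)W\times\zeta_0$ is bounded and $O(r_1^N)$. The first fact applies to the term with $G_y\nabla w$, and the term with $\mathcal R\mathsf j$ is smooth in $y$.

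The second fact now gives $I(\zeta_0,\mathcal P(U_1+c_1))=0$. Finally, $\zeta_1-\mathcal P(U_1+c_1)$ lies in $Z$ and is $O(r_0^N)$. So (21) proves that $I(\zeta_0,\zeta_1)=0$.

*Step 3. The limit $N\to\infty$.* Let $\widetilde W=\chi W$, where $\chi\in C_c^\infty(D_3)$ equals one on $D_2$. Step 2, (19) and (20) give

$$\Big|\int\widetilde W\cdot(U_0\times U_1)\,dz\Big|\le(CR)^{2N}.\tag{22}$$

Fix $R_0<d/2$ with $CR_0<1$, and assume $R<R_0$.

By (18), $\nabla q_j=Np_j\big(\frac12X_j+O(1/N)\big)$, with the bounded fields

$$X_1=\nabla w-2w\,\nabla r_1/r_1,\qquad X_0=\nabla\bar w-2\bar w\,\nabla r_0/r_0.$$

We have $\nabla q_0\times\nabla q_1=\operatorname{curl}(q_0\nabla q_1)$, and $q_0\nabla q_1$ is bounded near both poles. Integrating this term by parts,

$$\frac1N\int\widetilde W\cdot(U_0\times U_1)\,dz=\int_{D_3}p_0p_1\big(\Theta+O(1/N)\big)dz,\tag{23}$$

where

$$\Theta=\tfrac14\,\bar wX_1\cdot\operatorname{curl}\widetilde W-\tfrac12\,\widetilde W\cdot(\nabla\bar w\times X_1+X_0\times\nabla w).$$

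The function $\Theta$ is bounded, and it is continuous away from the poles.

Write $z=s\theta$ with $\theta\in\mathbb S^2$, and put $\tau=(s^2-R^2)/(2R|w|)$. Since $r_0^2r_1^2=(s^2-R^2)^2+4R^2|w|^2$, a change of variable at fixed $\theta\neq\pm\nu$ gives

$$p_0p_1\,dz=\frac{s^3}{s^2+R^2}\,(1+\tau^2)^{-N-1/2}\,d\tau\,d\theta.$$

Multiply (23) by $\sqrt N$. Dominated convergence and (22) yield

$$\int_{\mathbb S^2}\Theta(R\theta)\,d\theta=0.$$

The function $|w|^2/(r_0r_1)^2$ attains its maximum on the sphere $|z|=R$, so its gradient vanishes there. Therefore, on this sphere minus the poles,

$$X_1=w\xi,\qquad X_0=-\bar w\xi,\qquad\xi=\frac{\nabla w}w-\frac{2\nabla r_1}{r_1},\qquad\operatorname{Im}\xi=\frac{\nu\times z}{|w|^2}.$$

It follows that $\nabla\bar w\times X_1+X_0\times\nabla w=\nabla|w|^2\times\xi$, whose imaginary part is $2\nu$. Hence, on the sphere,

$$\operatorname{Im}\Theta=\tfrac14\,\nu\cdot(z\times\operatorname{curl}W-4W).$$

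Let $M(c,R)$ be the mean of $W$ over $\partial D(c,R)$. Since $\operatorname{curl}\operatorname{curl}W=-\Delta W$, the divergence theorem shows that the mean of $z\times\operatorname{curl}W$ is $-R\,\partial_RM$. We have proved

$$\nu\cdot\partial_R\big(R^4M(c,R)\big)=0\qquad\text{if }c\pm R\nu\in E\cap D_1\text{ and }R<R_0.\tag{24}$$

*Step 4. Conclusion.* Stein's theorem [20] states that the spherical means of a function in $L^p(\mathbb R^3)$, $p>3/2$, converge to it almost everywhere as the radius tends to zero. Apply it to $1_E$. For a.e. $c\in E\cap D(x_*,d/2)$, the set $E$ covers more than half of every sufficiently small sphere about $c$.

For each such sphere, the directions $\nu$ with $c\pm R\nu\in E$ have positive measure, so they span $\mathbb R^3$. By (24), $R^4M(c,R)$ is constant for small $R$. The constant is zero because $W$ is bounded.

Consequently, for some $R_1>0$, the set of $c\in E$ with $M(c,R)=0$ for all $R<R_1$ has positive measure. By Lemma 4.2, $W$ vanishes near a density point of $E$. Theorem 4.3 now gives $W=0$. □

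## §5 The bang-bang dichotomy

We return to (CP). We call a time $t$ *singular* if $\nabla\varphi(t)\times\nabla\rho(t)\equiv0$ in $\Omega$. Note that

$$W=\operatorname{curl}(\varphi\nabla\rho)=(1-\Delta)\operatorname{curl}\vartheta.$$

So in a simply connected domain, a time is singular exactly when $\vartheta(\cdot,t)\equiv0$.

**Theorem 5.1.** *Assume (H₁)–(H₃), and let $\bar v$ be a local minimizer of (CP). For almost every nonsingular time $t$:*

*(i) $\bar v(x,t)\in\partial K(x,t)$ for a.e. $x\in\Omega$.*

*(ii) Up to null sets, $E^1_t$, $E^2_t$ and $E^3_t$ lie in the nowhere dense set $\partial\{W(t)\ne0\}$. In particular, for box constraints, $\bar v(x,t)$ is a vertex of the box for a.e. $x$ in an open dense subset of $\Omega$.*

*Proof.* Take a nonsingular time at which Theorems 2.1 and 3.1 hold. The set where $\bar v(\cdot,t)$ is interior to $K$ lies in $E^1_t\cap E^2_t\cap E^3_t$. If it had positive measure, (11) and Theorem 4.5 would give $W(t)=0$. This proves (i).

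By Theorem 3.1, $E^i_t$ meets $\{W(t)\ne0\}$ in a null set. By (11) and Theorem 4.3, it also meets $\Omega\setminus\operatorname{supp}W(t)$ in a null set. What remains is the boundary of the open set $\{W(t)\ne0\}$, which proves (ii). □

We next show that at singular times the state must already have the geometry of the target.

**Theorem 5.2.** *Assume (H₁)–(H₃) and $\lambda_0>0$, and let $\bar v$ be a local minimizer. For a.e. singular time,*

$$\operatorname{curl}\big(g(t)\nabla\varphi(t)\big)\in L^2_{loc}(\Omega).\tag{25}$$

*In particular, suppose that $g(t)$ takes two distinct constant values on the two sides of a Lipschitz interface $\Sigma(t)\subset\Omega$. Then for a.e. $t$, either conclusions (i) and (ii) of Theorem 5.1 hold, or $\varphi(t)$ is constant on each connected component of $\Sigma(t)$.*

*Proof.* For $\psi\in C_c^\infty(\Omega)^3$, the function $t\mapsto(\rho\nabla\varphi,\operatorname{curl}\psi)$ is locally absolutely continuous by Theorem 2.1. It vanishes at singular times, so its derivative vanishes at almost all of them. Using a countable dense family of test fields, we obtain for a.e. singular $t$

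$$\operatorname{curl}(\rho_t\nabla\varphi)=-\nabla\rho\times\nabla\varphi_t\in L^2_{loc}(\Omega).\tag{26}$$

At almost every time, $\rho$ and $\nabla\varphi$ lie in $H^4_{loc}$. The Leibniz rule then gives

$$\Delta^2(\rho\nabla\varphi)-(\Delta^2\rho)\nabla\varphi-\rho\nabla\Delta^2\varphi\in H^1_{loc}.$$

At a singular time, the first term has zero curl. The curl of $\rho\nabla\Delta^2\varphi$ is $\nabla\rho\times\nabla\Delta^2\varphi\in L^2_{loc}$. Thus $\operatorname{curl}((\Delta^2\rho)\nabla\varphi)\in L^2_{loc}$. Substituting (7) into (26) proves (25).

For a two-valued target, the distribution in (25) is a nonzero multiple of $n\times\nabla\varphi$ times surface measure on $\Sigma(t)$, where $n$ is the normal. It lies in $L^2_{loc}$ only if it is zero. Then the tangential gradient of the $C^1$ function $\varphi(t)$ vanishes a.e. on $\Sigma(t)$, so $\varphi(t)$ is locally constant there. □

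We call $K(x,t)$ *strictly convex* if its boundary contains no segment of positive length.

**Theorem 5.3.** *Assume (H₁)–(H₃), let $\lambda_0>0$, and let $\varphi_0$ be nonconstant. With the other data fixed, there is a residual set of targets $g\in L^2(\Omega_T)$ for which the following hold.*

*(i) For every local minimizer, the singular times form a null set. In particular, $\bar v\in\partial K$ a.e. in $\Omega_T$.*

*(ii) If the sets $K(x,t)$ are strictly convex, then (CP) has exactly one solution. Every minimizing sequence converges to it in $L^p(\Omega_T)$ for all $p<\infty$.*

*Proof.* *Step 1. The state is never constant.* We use the backward uniqueness argument of [21]. Let $y$ be $\varphi$ minus its conserved mean. The bounds of Section 2 give $\|y_t+\Delta^2y\|\le C\|\Delta y\|$. While $y\ne0$, the quotient $\Lambda=\|\Delta y\|^2/\|y\|^2$ therefore satisfies $\Lambda'\le C\Lambda$, and

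$$(\log\|y\|^2)'\ge-2\Lambda-C\Lambda^{1/2}.$$

So $y$ cannot vanish in finite time.

*Step 2. A meagre set of targets.* Let $D\Subset\Omega$ be a ball with rational centre and radius, and let $n\ge1$. Let $\mathcal F_{D,n}$ consist of those $\gamma\in L^2(\Omega)$ for which some $\psi$ satisfies

$$\|\psi\|_{H^3(\Omega)}\le n,\qquad\|\nabla\psi\|_{L^2(D)}\ge1/n,\qquad\|\operatorname{curl}(\gamma\nabla\psi)\|_{L^2(D)}\le n.$$

This set is closed, because $H^3$ embeds compactly in $C^1(\overline\Omega)$. Passing to subsequences that converge for a.e. $t$ shows that

$$\mathcal G_{D,n}=\big\{g\in L^2(\Omega_T):\ |\{t:g(t)\in\mathcal F_{D,n}\}|\ge1/n\big\}$$

is closed as well. By Step 1 and (25), a target that admits a local minimizer whose singular times have positive measure belongs to some $\mathcal G_{D,n}$.

To see that $\mathcal G_{D,n}$ has empty interior, take $g\in C^\infty(\overline{\Omega_T})$ and put $g_k=g+k^{-1/2}\sum_j\sin(kx_j)$. Suppose that $g_k(t_k)\in\mathcal F_{D,n}$ for infinitely many $k$ and some times $t_k$. Along a subsequence, the corresponding functions $\psi_k$ converge in $C^1$ to some $\psi$. Dividing the curl bound by $k^{1/2}$ gives

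$$\|a_k\times\nabla\psi\|_{L^2(D)}\to0,\qquad a_k=(\cos kx_1,\cos kx_2,\cos kx_3).$$

However, $a_k\otimes a_k$ converges weakly to $\frac12\mathrm{Id}$. The square of this norm therefore tends to $\|\nabla\psi\|^2_{L^2(D)}\ge n^{-2}$, a contradiction. Thus $g_k\notin\mathcal G_{D,n}$ for large $k$, while $g_k\to g$. Together with Theorem 5.1, this proves (i).

*Step 3. Uniqueness.* The function

$$g\longmapsto\frac{\lambda_0}2\|g\|^2_{L^2(\Omega_T)}-\min_{U_{ad}}J$$

is a supremum of affine functions with bounded slopes $\lambda_0S(v)$. It is convex and Lipschitz, so by Mazur's theorem it is Gâteaux differentiable on a residual set. For every optimal $v$, the slope $\lambda_0S(v)$ is a subgradient. Hence the optimal state is unique on that set, which we intersect with the set obtained in (i).

For fixed $\varphi$, equation (4) is affine in $v$. So the midpoint of two optimal controls is also optimal, and by (i) it lies in $\partial K$ almost everywhere. Strict convexity forces the two controls to coincide.

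Every minimizing sequence $v_k$ now converges weakly to the unique solution $\bar v$. Choose a measurable outer unit normal $n(x,t)$ to $K(x,t)$ at $\bar v(x,t)$. The nonnegative functions $n\cdot(\bar v-v_k)$ tend to zero in $L^1(\Omega_T)$. By strict convexity, every subsequence of $v_k$ has a further subsequence converging to $\bar v$ almost everywhere. Dominated convergence completes the proof. □

**Remark 5.1.**

(1) Singular times cannot be omitted from Theorem 5.1, even for unattainable targets. Let $f(s)=s$, let $0$ be interior to $K$, and let $\varphi_0$ be a Neumann eigenfunction for the first positive eigenvalue $\kappa$. The force $v=0$ gives $u=0$ and the state $\varphi^0=e^{-(\kappa^2+\kappa)t}\varphi_0$. Testing (1) with $\varphi$ shows that every controlled state satisfies $\|\varphi(t)\|\le\|\varphi^0(t)\|$. For the targets $g=2\varphi^0$ and $g_T=2\varphi^0(T)$, the interior control $v=0$ is therefore optimal.

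(2) Under the hypotheses of Theorem 5.3(ii), add the velocity and control terms of [1] to the cost and let their weights tend to zero. The resulting optimal controls form a minimizing sequence for (CP), so they converge strongly to its bang-bang solution.

(3) For strictly convex constraints, Theorem 5.1(i) is the full bang-bang property at nonsingular times. For boxes, we have not proved that the sets $E^i_t$ in Theorem 5.1(ii) are null. That would follow from a version of Theorem 4.5 for forces of one direction, whereas our proof uses all three.
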